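# Generalization Performance of Pure Accuracy and Self-Bounding Measures under Adaptive Additive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random consistency accumulates when a learner is evaluated repeatedly on the same $N$ instances. The standard guarantee charges the learner for the description length $H$ of all its feedback. We prove that, for independent instances, this charge can be reduced by a logarithmic factor when the feedback consists of sums over instances. Suppose that adaptively chosen sums are interleaved with at most $b$ nats of arbitrary messages, and let $H\ge\ln(eN)$ and $t\ge1$. With probability at least $1-e^{-t}$, a self-bounding measure of mean at most $v$, chosen after the feedback, exceeds its mean by at most a constant times
$$\sqrt{v\left(\frac{H}{\ln(e+v/H)}+b+t\right)}+H+t .$$
The measure need not be decomposable, and no noise is added. The bound is optimal up to constants when $H+t\le v\le N$. For i.i.d. data with minority class probability $p$, it gives a pure accuracy gap of $O(\sqrt{(k+t)/(Np)})$ after $k$ exact evaluations of arbitrary classifiers, provided that $Np\ge kN^{\gamma}$ for a fixed $\gamma>0$. The same rate holds for feedback from bounded real-valued averages reported to polynomial precision, and from bounded U-statistics of fixed order reported on a grid of mesh at least $k\ln(eN)/N$. The proof rests on a comparison inequality for individual systems of additive equations.

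**Index Terms**—Adaptive feedback, concentration inequality, description length, pure accuracy, selective ensemble learning, self-bounding property

## 1 Introduction

A classifier can agree with the labels of a finite sample by chance. The pure accuracy (PA), which coincides with Cohen's $\kappa$ [2], subtracts the agreement expected from a random classifier with the same class distribution. Wang, Qian, Li, Liang and Zhang [1] motivate this correction by observing that chance agreement can mislead a system that learns from its own evaluations. They study the generalization of PA through the self-bounding property and use PA to select ensembles.

The analysis in [1], like the analysis of linear-fractional measures in [3], is uniform over a hypothesis space fixed in advance. It does not examine the feedback loop itself, and the loop can restore what the correction removes. A learner may evaluate $k$ random classifiers, keep those that score above chance, and let them vote. On uniformly random binary labels, this selective ensemble has a spurious advantage of order $\sqrt{k/N}$ [4], [5].

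In adaptive data analysis, such loops are controlled in two ways. The first is to randomize the feedback by adding noise or by subsampling [6], [7]. The second is to count information. Feedback with $e^H$ possible values leads to at most $e^H$ outputs, so a union bound gives a gap of order $\sqrt{(H+t)/N}$ [5]. Mutual information bounds have the same form [8], [9]. Only the second approach applies to ordinary, noiseless evaluation.

For $k$ accuracy values, counting gives $\sqrt{k\ln N/N}$. Feldman, Frostig and Hardt [10] added the dependence on the number of classes. Acharya and Suresh [11] matched their bound up to logarithmic factors, removed the logarithm for $k=1$, and asked whether this is possible for other $k$. Allouah and Duchi [12] recently studied benchmarks that report several criteria.

Behind these results lies a more general question: is description length the right price of feedback? A bound for a realistic learning system should hold with high confidence. It should cover non-decomposable measures and imbalanced classes. It should also tolerate steps, such as rounding and comparison, that are not counts. We give such a bound. Its content is that information obtained through sums is cheaper than arbitrary information by a logarithmic factor, even when the two are interleaved. The contributions are as follows.

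- First, we construct one distribution on generalized samples that increases the probability of every system of additive equations forcing a large deviation (Lemma 1). It yields a description-length inequality with a discounted complexity term (Theorem 2).
- Second, we derive an upper-tail inequality for all self-bounding measures chosen after the feedback, and a two-sided inequality for all measures with bounded differences (Theorem 3 and Corollary 2).
- Third, we bound the generalization gap of PA in terms of the expected number of minority instances (Theorem 4), and extend the bounds to rounded real-valued and pairwise feedback (Theorem 5). Theorem 6 gives lower bounds and shows that some regularity of the feedback is necessary.

Several ideas in the proof have precedents. Comparison with a more dispersed law is the principle of the method of mixtures [13]. Comparing the probability of one linear constraint under two laws was used for random matrices by Kahn, Komlós and Szemerédi [14]. Sharing a shift among independent summands underlies Stam's inequality [15]. The chain rule in a random order is familiar from pinning arguments [16].

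Section 2 defines the measures and the feedback model. Section 3 reviews the existing bound and presents the new inequalities. Section 4 treats the feedback used in selective ensemble learning and gives lower bounds. Section 5 concludes. The proofs are in the Appendix.

## 2 Pure Accuracy and Adaptive Feedback

The sample is $Z=(Z_1,\ldots,Z_N)$, where the $Z_i\sim P_i$ are independent. They need not be identically distributed unless this is stated. All functions are measurable. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.1 The Performance Measures

For PA, the instances $Z_i=(X_i,Y_i)$ are i.i.d. with $Y_i\in\{-1,+1\}$. For a classifier $h$, put
$$p=\mathbb P(Y=+1),\qquad q=\mathbb P(h(X)=+1),\qquad L=\mathbb P(h(X)\ne Y).$$
We name the classes so that $0<p\le 1/2$.

**Definition 1 ([1], [2]).** *The pure accuracy of $h$ is*
$$PA(h)=1-\frac{L}{D},\qquad D=p(1-q)+q(1-p).\tag{1}$$

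A hat denotes an empirical value, and $\widehat{PA}=0$ if $\widehat D=0$. The covariance of the indicators of $h(X)=+1$ and $Y=+1$ equals $(D-L)/2$. Its absolute value is at most $\sqrt{p(1-p)q(1-q)}\le D/2$. Hence $0\le L\le 2D$, and the same holds for the empirical values.

**Definition 2 (Self-Bounding [17]).** *A nonnegative function $g$ of $N$ variables is self-bounding if there are functions $g_i$, with $g_i$ not depending on the $i$th variable, such that*
$$0\le g-g_i\le1,\qquad \sum_{i=1}^N(g-g_i)\le g .$$

Counts are self-bounding. So are many quantities that are not sums, such as the VC dimension of a class restricted to the sample [17].

### 2.2 A Framework of Adaptive Feedback

**Definition 3.** *An additive query is a tuple $\phi=(\phi_1,\ldots,\phi_N)$ of real functions with finite ranges. Its answer is $\sum_i\phi_i(Z_i)$. A message is the value of an arbitrary function of the whole sample with a finite range.*

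**Definition 4.** *A learner proceeds in steps. Based on the previous replies, it asks an additive query, requests a message, or stops. The complete sequence of replies is its transcript $\Pi$. It is an $(H,b)$-learner if, over all samples, there are at most $e^H$ transcripts and at most $e^b$ different complete sequences of messages.*

The learner may know the distributions $P_i$, and its output is any function of $\Pi$. Randomized learners are covered by conditioning on their random choices.

For an $(H,b)$-learner, we always assume
$$H\ge\ln(eN),\qquad 0\le b\le H,\qquad t\ge1 .$$
For example, a learner that sees the empirical confusion matrices of $k$ classifiers sees $2k+1$ counts. We may then take $H=(2k+1)\ln(eN)$ and $b=0$.

Our bounds use the quantities
$$m(v)=\frac{H}{\ln(e+v/H)},\qquad B(v)=\sqrt{v\,\bigl(m(v)+b+t\bigr)}+H+t.\tag{2}$$

## 3 The Generalization Ability of Learning from Feedback

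### 3.1 An Existing Description-Length Bound

Boucheron, Lugosi and Massart [17] proved that a self-bounding function of independent variables satisfies
$$\ln\mathbb Ee^{\lambda(g-\mathbb Eg)}\le(e^\lambda-\lambda-1)\,\mathbb Eg,\qquad\lambda\ge0.\tag{3}$$
Suppose that each transcript $\ell$ selects a function $g_\ell$. Write $\mu_\ell=\mathbb Eg_\ell(Z')$ for its mean on a fresh sample $Z'$. The description-length argument of [5] combines (3) with a union bound.

**Theorem 1 ([5], [17]).** *Consider an $(H,b)$-learner. If every $g_\ell$ is self-bounding and $\mu_\ell\le v$, then with probability at least $1-e^{-t}$,*
$$g_\Pi(Z)-\mu_\Pi\le C\left(\sqrt{v(H+t)}+H+t\right).$$

This argument treats sums and messages alike. For messages it cannot be improved when $H+t\le v\le N$, as Theorem 6 shows. A better bound must therefore use the equations that define a transcript.

### 3.2 A Comparison Inequality for Additive Equations

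A *pseudo-sample* is a sequence of triples $(z_i,z_i',j_i)$, where the $j_i$ are nonnegative integers. It answers an additive query $\phi$ by
$$\sum_{i=1}^N\Bigl[\phi_i(z_i)+j_i\bigl(\phi_i(z_i')-\phi_i(z_i)\bigr)\Bigr].\tag{4}$$
Thus the substitution of $z_i'$ for $z_i$ is counted $j_i$ times. Ordinary samples have $j_i=0$.

We call $f=(f_1,\ldots,f_N)$ *normalized* if $|f_i|\le1$ and $\mathbb Ef_i(Z_i)=0$ for every $i$. We write
$$S(f)=\sum_if_i(Z_i),\qquad v(f)=\sum_i\int f_i^2\,dP_i .$$

**Lemma 1 (Comparison Inequality).** *For every integer $n\ge11$, there is a distribution $Q$ on pseudo-samples, depending only on $n$ and $P_1,\ldots,P_N$, with the following property. Let $\mathcal A$ be a finite system of equations, each prescribing the answer to an additive query, with $\mathbb P(\mathcal A)>0$. Suppose that one equation is $S(f)=y$ for a normalized $f$. If $0<\beta\le2^{-n-2}$ and $\beta y\ge17\beta^2v(f)$, then*
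$$Q(\mathcal A)\ \ge\ \mathbb P(\mathcal A)^{1+19/n}\exp\{\beta y-17\beta^2v(f)\}.\tag{5}$$

The distribution $Q$ repeats a few substitutions many times. A repeated substitution can be undone by disjoint groups of other instances, each of which undoes it once. We use $n$ group sizes. Their gains add up, while the chain rule bounds their total cost by a constant times $\ln(1/\mathbb P(\mathcal A))$. This produces the factor $1/n$.

Lemma 1 does not mention adaptivity. It applies to a learner because, once the messages are fixed, a pseudo-sample satisfies the equations of at most one transcript.

**Theorem 2 (Discounted Description Length).** *Consider a learner that always stops and has at most $e^b$ sequences of messages. Suppose that each transcript $\ell$ designates a normalized query $f^\ell$ among those asked. Put $I_\ell=\ln(1/\mathbb P(\Pi=\ell))$. For every $0<\beta\le2^{-13}$ and $t\ge0$, with probability at least $1-e^{-t}$,*
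$$\beta S(f^\Pi)\le17\beta^2v(f^\Pi)+\frac{19\,I_\Pi}{\ln(e/\beta)}+b+t.\tag{6}$$

Theorem 2 places no limit on the number of queries or on their coefficients. The learner pays for the surprise $I_\Pi$ of the transcript that occurs, divided by $\ln(e/\beta)$. Optimizing $\beta$ gives the next result, in which the final statistic need not have been queried.

**Corollary 1.** *Suppose that an $(H,b)$-learner outputs a normalized $f^\Pi$, with $v(f^\ell)\le v$ for all $\ell$. Then $S(f^\Pi)\le C\,B(v)$ with probability at least $1-e^{-t}$.*

### 3.3 A Tighter Concentration Inequality for Non-Decomposable Measures

The final measure does not have to be a sum. The following theorem is our main result.

**Theorem 3.** *Consider an $(H,b)$-learner. If every $g_\ell$ is self-bounding and $\mu_\ell\le v$, then with probability at least $1-e^{-t}$,*
$$g_\Pi(Z)-\mu_\Pi\le C\left(\sqrt{v\left(\frac{H}{\ln(e+v/H)}+b+t\right)}+H+t\right).\tag{7}$$

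**Corollary 2.** *Consider an $(H,b)$-learner. Suppose that changing one instance changes each $g_\ell$ by at most $1/N$. With probability at least $1-e^{-t}$,*
$$|g_\Pi(Z)-\mu_\Pi|\le C\sqrt{\frac{m(N)+b+t}{N}}.\tag{8}$$

Suppose that the feedback consists of $k$ counts and $b$ nats of messages, with $k+b\le N^{1-\gamma}$ for a fixed $\gamma>0$. Then (8) has order $\sqrt{(k+b+t)/N}$. An exact count takes about $\log_2N$ bits to write down, yet it costs only as much as a constant number of arbitrary bits. The confidence term $t$ is added to the cost of feedback and does not multiply it.

### 3.4 A Tighter Generalization Bound of PA

**Theorem 4.** *Suppose that the instances are i.i.d. and that an $(H,b)$-learner outputs a classifier $h$. With probability at least $1-e^{-t}$,*
$$\bigl|\widehat{PA}(h)-PA(h)\bigr|\le C\sqrt{\frac{m(Np)+b+t}{Np}}.\tag{9}$$
*In particular, suppose that the feedback consists of $k\ge1$ confusion matrices and that $Np\ge kN^\gamma$ for some $\gamma>0$. Then the gap is at most $C_\gamma\sqrt{(k+t)/(Np)}$, where $C_\gamma$ depends only on $\gamma$.*

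No hypothesis space appears in Theorem 4. The classifiers may be arbitrarily complex, and the effective sample size is $Np$.

The variance term also handles many classes. For $K$ uniformly distributed labels, Corollary 1 applies with $v=N/K$. After $k$ accuracy queries, the advantage over chance is $O_\gamma(\sqrt{(k+t)/(NK)})$ whenever $N/K\ge kN^\gamma$ and $t\le N/K$. In this range, this removes the logarithm as asked in [11].

## 4 Selective Ensemble Learning with Adaptive Feedback

### 4.1 The Feedback Used in Selection

Some selective ensemble methods search over candidate votes and evaluate each one, as in [18]. If a method accesses the sample only through the confusion matrices of its candidates, Theorem 4 applies directly. The base classifiers are assumed to have been trained on separate data.

Other methods optimize smoothed objectives, as in [1], and therefore read real-valued averages. Pairwise scores such as the Rand index and Kendall's $\tau$ are another possible source of feedback. These values are reported to finite precision, and a rounded value is not an additive query. It can, however, be recovered from one additive query and one short message. This is why we allow messages between the queries.

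### 4.2 A Bound for Rounded and Non-Decomposable Feedback

**Definition 5.** *Let $d\ge1$. A score $T(Z)\in[0,1]$ is $d$-regular if*
$$T=\theta+\frac1N\sum_i\phi_i(Z_i)+R,$$
*where $\theta$ is a constant, $|\phi_i|\le d$, and $\mathbb P(N|R|>u)\le d\,e^{-u/d}$ for all $u\ge0$. The $\phi_i$ need not have finite ranges.*

An average of a $[0,1]$-valued function is regular with $R=0$. For i.i.d. data, every U-statistic with a $[0,1]$-valued kernel is $d$-regular, with $d$ depending only on its order (Appendix E).

**Theorem 5.** *A learner adaptively chooses $k\ge1$ scores, each $d$-regular, and receives $w\lfloor T/w\rfloor$ for each score $T$. Assume that either*

1. *$k\ln(eN)/N\le w\le1$, or*
2. *all scores have $R=0$, and $N^{-d}\le w\le1$.*

*Then Corollaries 1 and 2, Theorem 3 and inequality (9) hold with $H=k\ln(eN)$ and $b=k$, under their respective assumptions on the output and the data. The constants depend only on $d$.*

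When $k$ is much smaller than $\sqrt N/\ln N$, case 1 allows pairwise scores to be reported far more precisely than the usual sampling error $1/\sqrt N$. Table 1 compares the resulting bounds with the description-length argument.

**TABLE 1.** Order of the PA gap at confidence $1-e^{-t}$, for $Np\ge(k+b)N^\gamma$ and fixed $\gamma,d$

| Feedback | Description length | This paper |
|---|---|---|
| $k$ confusion matrices and $b$ nats of messages | $\sqrt{(k\ln N+b+t)/(Np)}$ | $\sqrt{(k+b+t)/(Np)}$ |
| $k$ averages, mesh $N^{-d}$ | $\sqrt{(k\ln N+t)/(Np)}$ | $\sqrt{(k+t)/(Np)}$ |
| $k$ regular scores, mesh $k\ln(eN)/N$ | $\sqrt{(k\ln N+t)/(Np)}$ | $\sqrt{(k+t)/(Np)}$ |

### 4.3 Comparison with Lower Bounds

The first two constructions below use the block-majority attack, as in [11].

**Theorem 6.** *In (a) and (c), let the $Z_i$ be uniform random signs.*

*(a) Let $v$ be an integer with $H+t\le v\le N$. Some $(H,b)$-learner outputs a normalized $f$ with $v(f)\le v$ and $\mathbb P\bigl(S(f)\ge cB(v)\bigr)\ge ce^{-t}$.*

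*(b) Let $0<p\le1/2$ and $1\le k\le Np$. For some distribution with positive class probability $p$, a randomized learner that sees $k$ confusion matrices achieves*
$$\mathbb E\bigl[\widehat{PA}(h)-PA(h)\bigr]\ge\frac{c\sqrt k-C}{\sqrt{Np}} .$$

*(c) Let $N$ be sufficiently large, $1\le k\le N^{1/8}$ and $w=k\ln(eN)/N$. There are $k$ scores, each changing by at most $1/N$ when one instance changes, whose reports at mesh $w$ allow a learner to output a normalized $f$ with $\mathbb ES(f)/N\ge c\sqrt{k\ln N/N}$.*

Part (a) shows that the three terms under the square root in (7) are all needed, since the statistic used is twice a centered count. Part (b) shows that the dependence on $k$ and $Np$ in the second statement of Theorem 4 is correct. Part (c) shows that bounded differences, which suffice for the final measure, do not suffice for the feedback.

## 5 Conclusion and Future Work

We have bounded the random consistency that a learner can accumulate from additive feedback on independent data. The description length $H$ in the variance term can be replaced by $H/\ln(e+v/H)$, while arbitrary messages keep their usual price. The bound has exponential tails, covers non-decomposable measures, and is optimal up to constants for $H+t\le v\le N$.

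The constants have not been optimized, and the results are theoretical. For general self-bounding measures we have proved only the upper tail. It also remains open whether Theorem 5 holds for exact, unrounded U-statistics.

## Appendix

### A Proof of Lemma 1

**Construction.** Let $M$ take the values $2^l$, $1\le l\le n$, with probabilities proportional to $4^{-l}$. Then
$$\mathbb P(M=2^l)\le4^{1-l},\qquad a:=\mathbb EM^2\in[3n,4n],\qquad M\beta\le\tfrac14,\qquad a\beta\le1 .$$
Given $M$, let $J$ be binomial with parameters $M$ and $1/2$.

For $0\le\tau\le1/a$, let $Q_\tau$ be the law of independent states
$$W_i=(\varepsilon_i,Z_i,Z_i',M_i,J_i).$$
Here $\varepsilon_i$ is Bernoulli with mean $\tau$, both $Z_i$ and $Z_i'$ have law $P_i$, and $(M_i,J_i)$ is a copy of $(M,J)$. These four components are independent. The associated pseudo-sample is $(Z_i,Z_i',\varepsilon_iJ_i)_i$. We take $Q$ to be its law under $Q_{1/a}$.

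Write the system $\mathcal A$ as $\sum_iF_i(Z_i)=u$, with vector-valued $F_i$. Put $v=v(f)$ and $\sigma_i^2=\int f_i^2dP_i$. The function $\pi(\tau)=Q_\tau(\mathcal A)$ is a polynomial, and $\pi(\tau)\ge(1-\tau)^N\mathbb P(\mathcal A)>0$. Let $I(\tau)=-\ln\pi(\tau)$. We prove that
$$-I'(\tau)\ge a(\beta y-17\beta^2v)-33\,I(\tau),\qquad 0<\tau\le1/a.\tag{10}$$

Fix $\tau$, and put $\nu=Q_\tau(\cdot\mid\mathcal A)$. Then $\mathrm{KL}(\nu\|Q_\tau)=I$. Differentiating the product measure gives
$$-I'=\sum_i(r_i^1-r_i^0),\qquad r_i^\varepsilon=\frac{Q_\tau(\mathcal A\mid\varepsilon_i=\varepsilon)}{\pi}.\tag{11}$$
Note that $r_i^0=\nu(\varepsilon_i=0)/(1-\tau)\le\frac43\nu(\varepsilon_i=0)$.

**Step 1: the entropy budget.** For an index set $G$ not containing $i$, let $\mathcal F_{i,G}$ be generated by the states outside $G\cup\{i\}$. Define
$$\mathcal K_i(G)=\mathbb E_\nu\,\mathrm{KL}\bigl(\nu(W_i\in\cdot\mid\mathcal F_{i,G})\,\big\|\,Q_\tau(W_i\in\cdot)\bigr).$$
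Let $\eta(x)=\sum_i\mathbb E_G\mathcal K_i(G)$, where $G$ contains each index other than $i$ independently with probability $x$. By convexity of relative entropy, $\eta$ is nonincreasing.

Give the indices independent uniform marks in $[0,1]$, and apply the chain rule in decreasing order of the marks. Averaging over the marks gives $\int_0^1\eta(x)\,dx=I$. Therefore
$$\mathbb E\bigl[M\eta(1/M)\bigr]\le4\sum_{l=1}^n2^{-l}\eta(2^{-l})\le8I.\tag{12}$$

**Step 2: undoing a repeated substitution.** Fix $i$, a value of $M$, and a partition of the other indices into groups $G_1,\ldots,G_M$, possibly empty. Let $\xi_l$ be the contribution of $G_l$ to the left side of the system, computed by (4). Let $p_l$ be its probability mass function under $Q_\tau$.

For instances $z,z'$, put $\delta=F_i(z')-F_i(z)$ and
$$\omega(z,z',j)=Q_\tau\Bigl(\sum_l\xi_l=u-F_i(z)-j\delta\Bigr),\qquad\Lambda_l=\frac{p_l(\xi_l-\delta)}{p_l(\xi_l)} .$$
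Let $U\subseteq\{1,\ldots,M\}$ have $j$ elements. Subtracting $\delta$ from every $\xi_l$ with $l\in U$ maps the solutions for $0$ injectively to the solutions for $j$. Since the $\xi_l$ are independent,
$$\omega(z,z',j)\ge\omega(z,z',0)\;\mathbb E_\nu\Bigl[\prod_{l\in U}\Lambda_l\Bigm|\varepsilon_i=0,\ Z_i=z\Bigr].\tag{13}$$
The right side is read as zero if $\omega(z,z',0)=0$.

Define
$$\Delta=f_i(z')-f_i(z),\qquad \alpha=\beta\Delta,\qquad \alpha_1=a\tau\alpha,\qquad\alpha_2=(1-\tau)\alpha .$$
Then $|\alpha_1|,|\alpha_2|\le|\alpha|\le1/(2M)$. For $0\le j\le M$, it follows that
$$1-j\alpha_1\ge\exp(-j\alpha_1-M^2\alpha^2).$$

Let $\mathbb E^\circ$ denote expectation when the states have law $\nu(\cdot\mid\varepsilon_i=0)$, $z=Z_i$, and $z'\sim P_i$ is independent. Multiply (13) by the last inequality. Then average over a uniformly random subset $U$ and independent $z,z'\sim P_i$. This gives
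$$\frac1\pi\,\mathbb E\bigl[\omega(z,z',J)(1-J\alpha_1)\bigm|M\bigr]\ge r_i^0\,\mathbb E^\circ\Phi,\qquad\Phi=e^{-M^2\alpha^2}\prod_{l=1}^M\frac{1+\Lambda_le^{-\alpha_1}}2.\tag{14}$$

**Step 3: a lower bound for $\mathbb E^\circ\Phi$.** Put $s_l=(\Lambda_l-1)/(\Lambda_l+1)\in[-1,1)$. Convexity in $\alpha_1$ gives
$$\ln\frac{1+\Lambda_le^{-\alpha_1}}2\ge-\ln(1-s_l)-\alpha_1\frac{1+s_l}2\ge s_l-\alpha_1\frac{1+s_l}2=:\zeta_l .$$
Thus $\Phi\ge e^V$, where $V=\sum_l\zeta_l-M^2\alpha^2$.

For every $\lambda>0$,
$$e^V\ge\lambda(1+V-\ln\lambda)\ge1-(\lambda-1)^2+\lambda V .$$
Take $\lambda=1+M\alpha_2\in[1/2,3/2]$. Expanding $\lambda V$ and using $0\le(1+s_l)/2\le1$, we obtain
$$\Phi\ge1+\sum_l\zeta_l+M\alpha_2\sum_ls_l-4M^2\alpha^2.\tag{15}$$

Under $\mathbb E^\circ$, let $\rho_l$ be the density of $Z_i$ with respect to $P_i$, conditional on $\mathcal F_{i,G_l}$. On $\mathcal A\cap\{\varepsilon_i=0\}$, this conditioning determines $x_l=\xi_l+F_i(Z_i)$. By Bayes' rule, $\rho_l(\cdot)$ is proportional to $p_l(x_l-F_i(\cdot))$. Hence
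$$s_l=\frac{\rho_l(z')-\rho_l(z)}{\rho_l(z')+\rho_l(z)} .$$

Write $\rho=\rho_l(z)$ and $\rho'=\rho_l(z')$. In the following integrals, both variables are integrated against $P_i$, and $0/0=0$. Symmetrizing in $z,z'$ gives
$$-\mathbb E^\circ[s_l\mid\mathcal F_{i,G_l}]=\frac12\iint\frac{(\rho-\rho')^2}{\rho+\rho'}\le\iint(\sqrt\rho-\sqrt{\rho'})^2=2-2\Bigl(\int\sqrt\rho\Bigr)^2\le2\int\rho\ln\rho .$$
The last step uses $\int\rho\ln\rho\ge-2\ln\int\sqrt\rho$, which is Jensen's inequality. Since $s_l\Delta$ is symmetric and $f_i$ is centered, we also have
$$\mathbb E^\circ[s_l\Delta\mid\mathcal F_{i,G_l}]=\frac12\iint(\rho'-\rho)\Delta=\int\rho f_i=-\mathbb E^\circ[\Delta\mid\mathcal F_{i,G_l}].$$

Put $\kappa_l=\mathbb E^\circ\int\rho_l\ln\rho_l\,dP_i$. The two displays show that
$$\mathbb E^\circ\zeta_l\ge-2\kappa_l,\qquad\mathbb E^\circ[\alpha_2s_l]=(1-\tau)\beta\,\mathbb E^\circ f_i(Z_i).$$
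The variational formula for relative entropy gives
$$\mathbb E^\circ f_i(Z_i)^2\le\kappa_1+\ln\int e^{f_i^2}dP_i\le\kappa_1+2\sigma_i^2 .$$
Therefore $\mathbb E^\circ\Delta^2\le\kappa_1+3\sigma_i^2$. Substituting into (15), and using $M\beta\le1/4$, yields
$$\mathbb E^\circ\Phi\ge1+M^2(1-\tau)\beta\,\mathbb E^\circ f_i(Z_i)-12M^2\beta^2\sigma_i^2-3\sum_l\kappa_l.\tag{16}$$

**Step 4: summation.** Splitting the relative entropy according to $\varepsilon_i$, and then keeping only $Z_i$, gives
$$\nu(\varepsilon_i=0)\,\kappa_l\le\mathcal K_i(G_l).$$
Choose the partition by assigning the indices independently and uniformly to the $M$ groups. Insert (16) into (14), and average over the partition and over $M$.

With $\Delta_i=f_i(Z_i')-f_i(Z_i)$, the left side becomes $r_i^1-a\beta\,\mathbb E_\nu[\varepsilon_iJ_i\Delta_i]$. Summing over $i$ and using (11) and (12), we get
$$-I'\ge a\beta\,\mathbb E_\nu\sum_i\bigl[(1-\varepsilon_i)f_i(Z_i)+\varepsilon_iJ_i\Delta_i\bigr]-16a\beta^2v-32I .$$
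Since $\mathcal A$ contains the equation $S(f)=y$, the sum in this expectation equals $y-\sum_i\varepsilon_if_i(Z_i)$ on $\mathcal A$.

The variational formula and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$a\beta\,\mathbb E_\nu\sum_i\varepsilon_if_i(Z_i)\le I+\tau a^2\beta^2v\le I+a\beta^2v .$$
This proves (10).

Finally, multiply (10) by $e^{-33\tau}$ and integrate over $[0,1/a]$. Since $\beta y-17\beta^2v\ge0$ and $a(e^{33/a}-1)/33\ge1$,
$$I(1/a)\le e^{33/a}I(0)-(\beta y-17\beta^2v).$$
For $n\ge11$, we have $e^{33/a}\le e^{11/n}\le1+19/n$. This is (5). ∎

### B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $n=\lfloor\log_2(1/\beta)\rfloor-2$. Then $n\ge11$ and $n\ge\ln(e/\beta)$. Let $\mathcal A_\ell$ be the system of additive equations recorded in $\ell$. It satisfies $\mathbb P(\mathcal A_\ell)\ge\mathbb P(\Pi=\ell)$.

Consider two different transcripts with the same sequence of messages. At their first difference, the learner has asked the same additive query and received different answers. No pseudo-sample satisfies both systems. Hence
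$$\sum_\ell Q(\mathcal A_\ell)\le e^b .$$

If a transcript $\ell$ of positive probability violates (6), Lemma 1 applies and gives $Q(\mathcal A_\ell)\ge e^{b+t}\,\mathbb P(\Pi=\ell)$. Summing over these transcripts proves the theorem. ∎

The next lemma is the form needed later.

**Lemma 2.** *Let $O$ be auxiliary information such that, given $O$, the instances are independent. Suppose that, for each value of $O$, an $(H,b)$-learner outputs an $f$ that is normalized for the conditional laws. Compute $v(f)$ under those laws. If an event $E$ satisfies $\mathbb P(E)\ge e^{-t}$ and $\mathbb E[v(f)\mid E]\le v$, then*
$$\mathbb E[S(f)\mid E]\le C\,B(v).$$

*Proof.* Fix $O$ and $0<\beta\le1$. Put $\Gamma=H/\ln(e/\beta)+b+1$. We first show that, for an absolute constant $C_1$,
$$\mathbb P\bigl(\beta S(f)-C_1\beta^2v(f)>C_1(\Gamma+x)\bigm|O\bigr)\le2e^{-x},\qquad x\ge0.\tag{17}$$

If $\beta>2^{-13}$, then $H\le11\Gamma$. For fixed $f$, we have $\mathbb Ee^{\beta S(f)}\le e^{\beta^2v(f)}$. A union bound over transcripts gives (17).

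If $\beta\le2^{-13}$, round each $f_i$ down to a multiple of $1/N$, subtract its mean, and divide by two. The result $\tilde f$ is a normalized additive query satisfying
$$|S(f)-2S(\tilde f)|\le1,\qquad4v(\tilde f)\le2v(f)+2 .$$
It has at most $2N^2+1\le e^{2H}$ possible answers. Let the learner ask it last. There are now at most $e^{3H}$ transcripts, so the surprise exceeds $3H+x$ with probability at most $e^{-x}$. Theorem 2 gives (17).

Integrating (17) and averaging over $O$, we obtain
$$\mathbb E\exp\left\{\frac{\beta S(f)-C_1\beta^2v(f)}{2C_1}\right\}\le3e^{\Gamma/2}.$$
Jensen's inequality under $\mathbb P(\cdot\mid E)$ now gives
$$\mathbb E[S(f)\mid E]\le C\bigl(\beta v+(\Gamma+t)/\beta\bigr).$$

If $v\le H+t$, take $\beta=1$. Otherwise take $\beta^2=(m(v)+b+t)/(2v)\le1$. In the latter case, $H/\ln(e/\beta)\le t$ when $t>H$. When $t\le H$, we have $\beta^2\le3H/(2v)$, so $\ln(e/\beta)\ge\frac12\ln(e+v/H)$. Each case gives the stated bound. ∎

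**Proof of Corollary 1.** Take $C$ from Lemma 2. If the event $E=\{S(f^\Pi)>CB(v)\}$ had probability at least $e^{-t}$, it would contradict that lemma. ∎

We also record four elementary properties of (2). The function $B$ is nondecreasing, and
$$B(\lambda v)\le\sqrt\lambda\,B(v)\qquad(\lambda\ge1),\tag{18}$$
$$H+t\le C\sqrt{v(m(v)+t)}\qquad\bigl(v\ge(H+t)/2\bigr),\tag{19}$$
$$\min\{v,B(v)\}\le C\sqrt{v(m(v)+b+t)},\tag{20}$$
$$B(u)\le C(u/v)^{1/4}B(v)\qquad\bigl((H+t)/2\le u\le v\bigr).\tag{21}$$
Monotonicity, (18) and (19) hold because $m(v)$ decreases and $vm(v)$ increases. For (20), use (19) when $v\ge H+t$, and note that $m(v)+t\ge cv$ otherwise. For (21), use (19) and
$$m(u)/m(v)\le1+\ln(v/u)\le2\sqrt{v/u}.$$

### C Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** It suffices to prove
$$\mathbb E[g_\Pi(Z)-\mu_\Pi\mid E]\le CB(v)$$
for every event $E$ determined by $Z$ with $\mathbb P(E)\ge e^{-t}$. We use the standard interpolation by resampling.

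Let $Z'$ be a fresh sample. Let $U$ contain each index independently with probability $x$, independently of both samples. Obtain $Z^x$ from $Z$ by replacing $Z_i$ with $Z_i'$ for $i\in U$. The transcript is always computed from $Z$. Define
$$\psi(x)=\mathbb E[g_\Pi(Z^x)\mid E].$$
We must bound $\psi(0)-\psi(1)$.

Before conditioning on $E$, the vector $Z^x$ has the law of $Z$. By (3),
$$\mathbb Ee^{g_\Pi(Z^x)}\le\sum_\ell\mathbb Ee^{g_\ell(Z^x)}\le e^{H+2v}.$$
Jensen's inequality therefore gives
$$\psi(x)\le\bar v:=2v+H+t\qquad(0\le x\le1).$$

Let $\partial_i=g_\Pi-(g_\Pi)_i\in[0,1]$ be the increments from Definition 2. For $0<x<1$, put
$$A_0=\sum_i\mathbb E[\partial_i(Z^x)\mid E,\ i\notin U],\qquad A_1=\sum_i\mathbb E[\partial_i(Z^x)\mid E,\ i\in U].$$
Differentiating the polynomial $\psi$, and using the self-bounding property, gives
$$-\psi'(x)=A_0-A_1,\qquad(1-x)A_0+xA_1\le\bar v.\tag{22}$$
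In particular, $-\psi'(x)\le2\bar v$ for $x\le1/2$.

For a second bound, condition on $O=(U,Z_{U^c},Z')$. The instances remain independent, with point masses outside $U$. For $i\in U$, let $\chi_i(z)$ be the value of $\partial_i$ at $Z^x$ with its $i$th coordinate replaced by $z$. This function is determined by $(\Pi,O)$ and does not depend on $Z_i'$.

Set $f_i=\chi_i-\int\chi_i\,dP_i$ for $i\in U$, and $f_i=0$ otherwise. Since $(U,Z')$ is independent of $Z$,
$$\mathbb E[S(f)\mid E]=x(A_0-A_1),\qquad\mathbb E[v(f)\mid E]\le\mathbb E\Bigl[\sum_{i\in U}\int\chi_i\,dP_i\Bigm|E\Bigr]=xA_1 .$$
If $A_0>A_1$, then (22) gives $A_1\le\bar v$. Lemma 2 then yields
$$-\psi'(x)\le CB(x\bar v)/x .$$
This inequality is trivial if $A_0\le A_1$.

Take $x_0=(H+t)/(2\bar v)\le1/2$. The two derivative bounds and (21) give
$$\psi(0)-\psi(1)\le2\bar vx_0+C\int_{x_0}^1\frac{B(x\bar v)}x\,dx\le H+t+CB(\bar v).$$
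If $v\ge H+t$, then $B(\bar v)\le\sqrt3\,B(v)$ by (18). Otherwise $B(\bar v)\le C(H+t)\le CB(v)$. ∎

**Proof of Corollary 2.** The function
$$\tilde g_\ell=N(g_\ell-\inf g_\ell)+N$$
takes values in $[N,2N]$. It is self-bounding, with $(\tilde g_\ell)_i$ equal to its infimum over the $i$th variable. Apply Theorem 3 to it, and to the same construction for $-g_\ell$, with $t+1$ in place of $t$. The absolute deviation is at most $CB(N)/N$. It is also at most one, so (20) finishes the proof. ∎

### D Proof of Theorem 4

Since $p\le1/2$, we have $D\ge p$ and $D\ge q/2$. Thus each of $p,q,L$ is at most $2D$.

For each of the three corresponding events, center its indicator and multiply by $\pm p/D$. The resulting statistic is normalized, and its variance sum is at most $(p/D)^2\cdot2ND\le2Np$. Apply Corollary 1 six times, with $t+\ln6$ in place of $t$. With probability at least $1-e^{-t}$,
$$\max\bigl\{|\widehat p-p|,\ |\widehat q-q|,\ |\widehat L-L|\bigr\}\le CD\,\frac{B(Np)}{Np}.$$

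The identity $\widehat L=(1-\widehat{PA})\widehat D$ gives
$$\widehat{PA}-PA=\frac{L-\widehat L+(1-\widehat{PA})(\widehat D-D)}D.\tag{23}$$
Here $0\le1-\widehat{PA}\le2$ and $|\widehat D-D|\le|\widehat p-p|+|\widehat q-q|$. The gap is therefore at most $CB(Np)/(Np)$. It is also at most two, and (20) gives (9).

For $k$ confusion matrices, take $H=(2k+1)\ln(eN)$ and $b=0$. If $Np\ge kN^\gamma$, then $\ln(e+Np/H)\ge c_\gamma\ln(eN)$. Hence $m(Np)\le C_\gamma k$. ∎

### E Proof of Theorem 5

**Regularity of U-statistics.** The Hoeffding decomposition writes a bounded U-statistic as a constant, an average of a bounded function, and a linear combination of U-statistics $U_j$ with bounded, completely degenerate kernels of orders $j\ge2$. For such kernels, Arcones and Giné [19, Proposition 2.3] give
$$\mathbb P\bigl(N^{j/2}|U_j|>x\bigr)\le C_j\exp(-c_jx^{2/j}),$$
with constants depending only on $j$ and the bound on the kernel. For $u\le N$, this implies $\mathbb P(N|U_j|>u)\le C_je^{-c_ju}$. Since $U_j$ is bounded, the inequality extends to all $u$ after adjusting the constants. Summing the finitely many terms proves regularity.

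**Proof of the theorem.** Constants in this proof may depend on $d$. Put $H=k\ln(eN)$. Multiplying $H$ and $b$ by a constant changes the bounds by at most a constant factor.

The reports have at most $(2/w)^k\le e^{CH}$ possible sequences. If $t>H$, treat every report as a message. The bounds for a $(CH,CH)$-learner then give the result.

Suppose that $t\le H$. The learner can ask at most $k(2/w)^k\le e^{CH}$ different scores over all its runs. By a union bound, with probability at least $1-e^{-t-1}$, all of them satisfy $|R|\le r$. Here $r=CH/N$ in case 1, and $r=0$ in case 2. In both cases, $r\le Cw$.

We simulate the learner as follows. For each score, ask the additive query with functions $w\lfloor\phi_i/w\rfloor$. It has at most $2N(d/w+1)+1\le(eN)^C$ possible answers. If $|R|\le r$, the answer determines $T$ to within $w+r$. The report then belongs to a known list of at most $C$ grid values. Request a message giving its position in this list, or a failure symbol if it is absent. On failure, stop and return a fixed possible output of the original learner.

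The simulation is a $(CH,Ck)$-learner. It agrees with the original learner except with probability $e^{-t-1}$. Apply the earlier results to it with $t+1$ in place of $t$. ∎

### F Proof of Theorem 6

A sum $S$ of $s$ uniform signs has $\mathbb ES^2=s$ and $\mathbb ES^4\le3s^2$. Hölder's inequality and the Paley–Zygmund inequality give
$$\mathbb E|S|\ge\sqrt{s/3},\qquad\mathbb P(S\ge\sqrt s/2)\ge3/32>e^{-3}.$$

**(a)** By (19), it suffices to obtain a deviation of order $\sqrt{v\max\{m(v),b,t\}}$. We use $j$ disjoint blocks of size $\lfloor v/j\rfloor$, with sums $S_1,\ldots,S_j$.

If $\max\{m(v),b\}\le8t$, take $j=\lceil t/3\rceil$ and ask nothing. With probability at least $e^{-t-3}$, every block sum is at least half its standard deviation. Their total is then at least $c\sqrt{vt}$.

Otherwise, if $b\ge m(v)$, request the signs of $j=\lfloor b\rfloor$ block sums as binary messages. If $m(v)>b$, query $j=\lfloor m(v)/4\rfloor$ block sums exactly. The latter choice respects the budget. Indeed, $j\ln(1+v/j)$ increases with $j$, and with $\lambda=\ln(e+v/H)$,
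$$j\ln(1+v/j)\le\frac H{4\lambda}\ln\Bigl(1+\frac{4\lambda v}H\Bigr)\le H .$$
In either case, the learner can output $f$ with $S(f)=\sum_l|S_l|$. This variable has mean at least $c\sqrt{jv}$ and second moment at most $jv$. The Paley–Zygmund inequality completes the proof.

**(b)** Let $X=j$ with probability $2p/k$ for each $1\le j\le k$, with a uniform random label. With the remaining probability, let $X=0$ and $Y=-1$. The confusion matrix of the classifier that is positive only at $j$ reveals
$$S_j=\sum_iY_i\,\mathbb I[X_i=j].$$
Let $h(0)=-1$, and let $h(j)$ be the sign of $S_j$, breaking ties by fair coins.

For every such $h$, we have $L=p$ and $p\le D\le3p$. Moreover,
$$\widehat L=\widehat p-\frac1N\sum_j\max\{S_j,0\}.$$
By symmetry, $h$ is independent of $X_1,\ldots,X_N$. Hence $\mathbb E|\widehat q-q|+\mathbb E|\widehat p-p|\le C\sqrt{p/N}$.

Put $\lambda=2Np/k\ge2$. Each $S_j$ is symmetric, with second moment $\lambda$ and fourth moment at most $4\lambda^2$. Thus $\mathbb E\max\{S_j,0\}\ge\sqrt\lambda/4$. Substitution into (23) proves (b).

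**(c)** Put $J=\lfloor(\log_2N)/4\rfloor$. Take $kJ$ disjoint blocks of size $s=\lfloor N/(kJ)\rfloor$, with sums $S_{r,j}$. Let $\mathrm{clip}(x,u)$ be the nearest point to $x$ in $[-u,u]$, and define
$$T_r=\frac12+\frac1{2N}\sum_{j=1}^J\mathrm{clip}(S_{r,j},\,2^jNw),\qquad1\le r\le k .$$
These scores lie in $[0,1]$ and change by at most $1/N$ when one sign changes.

Every clipping level is at most $N^{3/8}\ln(eN)=o(\sqrt s/J)$. Each value of a block sum has probability $O(1/\sqrt s)$. Hence, for each $r$, with probability $1-o(1)$ all $J$ sums exceed their clipping levels in absolute value. On this event,
$$T_r=\frac12+w\sum_{j=1}^J2^{j-1}\,\mathrm{sign}(S_{r,j}).$$
Different sign patterns give values at least $2w$ apart, so the report determines all $J$ signs.

Let $f_i(Z_i)$ be $Z_i$ times the decoded sign of its block, and let $f_i=0$ outside the blocks. By the Cauchy–Schwarz inequality, decoding failures cost $o(\sqrt s)$ per block in expectation. Therefore
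$$\mathbb ES(f)\ge kJ\sqrt s\,\bigl(3^{-1/2}-o(1)\bigr)\ge c\sqrt{Nk\ln N}.\qquad∎$$

## References

[1] J. Wang, Y. Qian, F. Li, J. Liang, and Q. Zhang, "Generalization performance of pure accuracy and its application in selective ensemble learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023, doi: 10.1109/TPAMI.2022.3171436.

[2] J. Cohen, "A coefficient of agreement for nominal scales," *Educ. Psychol. Meas.*, vol. 20, no. 1, pp. 37–46, 1960.

[3] K. Dembczyński, W. Kotłowski, O. Koyejo, and N. Natarajan, "Consistency analysis for binary classification revisited," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[4] A. Blum and M. Hardt, "The Ladder: A reliable leaderboard for machine learning competitions," in *Proc. Int. Conf. Mach. Learn.*, 2015.

[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015, arXiv:1506.02629.

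[6] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *Proc. ACM Symp. Theory Comput.*, 2016.

[7] G. Blanc, "Subsampling suffices for adaptive data analysis," in *Proc. ACM Symp. Theory Comput.*, 2023, arXiv:2302.08661.

[8] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2016.

[9] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. Adv. Neural Inf. Process. Syst.*, 2017.

[10] V. Feldman, R. Frostig, and M. Hardt, "The advantages of multiple classes for reducing overfitting from test set reuse," in *Proc. Int. Conf. Mach. Learn.*, 2019, arXiv:1905.10360.

[11] J. Acharya and A. T. Suresh, "Optimal multiclass overfitting by sequence reconstruction from Hamming queries," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2020, arXiv:1908.03156.

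[12] Y. Allouah and J. Duchi, "How reusable are benchmarks with richer feedback?," 2026, arXiv:2609.32109.

[13] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, no. 5, pp. 1397–1409, 1970.

[14] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, no. 1, pp. 223–240, 1995.

[15] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, vol. 2, no. 2, pp. 101–112, 1959.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, pp. 385–403, 2008.

[17] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Struct. Algorithms*, vol. 16, no. 3, pp. 277–292, 2000.

[18] Z.-H. Zhou, J. Wu, and W. Tang, "Ensembling neural networks: Many could be better than all," *Artif. Intell.*, vol. 137, pp. 239–263, 2002.

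[19] M. A. Arcones and E. Giné, "Limit theorems for U-processes," *Ann. Probab.*, vol. 21, no. 3, pp. 1494–1542, 1993.
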